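# The Exact Price of Across-Group Fairness in Quantile Optimal Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regime that maximizes the median outcome of a population may change its decision for one group because outcomes changed in another. Leqi and Kennedy call this a failure of across-group fairness, and avoid it by maximizing conditional medians. We ask how much of the marginal objective a fair rule can keep. We score a rule by the fraction of subjects it brings to the optimal marginal $\tau$-quantile in the least favorable population, and find the best score exactly, for any number $K$ of treatments and $T$ of stages. Among deterministic fair rules it is $(1-\tau^{1/(T+1)})^{T+1}$. Among stochastic fair rules it is
$$\max_{0\le r<1}\frac{(1-r^K)^T-\tau}{K^T(1-r)^T}.$$
Both values are attained, and neither can be improved even for Gaussian outcomes. For the marginal median with one binary treatment, the conditional median regime scores zero. An optimal deterministic rule compares conditional 70.7th percentiles and scores 8.6%, and an optimal stochastic rule scores 29.3%. The conditional median regime is, however, minimax among deterministic fair rules when all outcome levels count equally.

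## 1 Introduction

Quantiles are a common target for treatment regimes when outcomes are skewed. Most work maximizes a *marginal* quantile, that is, a quantile of the outcome in the whole population (Linn et al., 2017; Wang et al., 2018; Lei and Qu, 2026). Leqi and Kennedy (2021) observed that this makes the treatment of one group depend on the outcomes of other groups. They called the absence of such dependence across-group fairness, and proposed the median optimal regime, which gives each group the treatment with the larger conditional median.

Their examples show that the two goals can conflict, but not how serious the conflict can be. This leaves two questions:

- How close to the optimal marginal quantile can a fair rule be guaranteed to come?
- Is the conditional median the right fair substitute for the marginal median?

The qualitative obstruction is known. Across-group fairness is a form of what decision theorists call consequentialism (Hammond, 1988; Machina, 1989). Marthe et al. (2023) show that a criterion optimized by backward induction must satisfy the independence axiom, which quantiles violate. Nested conditional quantiles have been proposed as a time-consistent replacement (Cheridito and Stadje, 2009; de Castro and Galvao, 2019). The closest quantitative work we know is Iancu et al. (2015), who approximate a static coherent risk measure by nested ones. Quantiles are not coherent, and we compare against all fair rules, whether or not they maximize a nested criterion. Guggenberger et al. (2026) study minimax regret for quantiles when the loss comes from sampling. The loss studied here persists when all distributions are known.

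We answer both questions. Section 3 defines the guarantee of a rule and shows that the median optimal regime guarantees nothing for the marginal median. Section 4 constructs a deterministic and a stochastic fair rule with positive guarantees. Section 5, the main part of the paper, proves that each is optimal in its class, for every $K$, $T$ and $\tau$. Section 6 compares the resulting values and gives a minimax property of the median optimal regime.

**Remark 1.** We borrow two ideas. The first comes from robust monopoly pricing (Bergemann and Schlag, 2008; Kos and Messner, 2015). Our one-stage deterministic value $(1-\sqrt\tau)^2$ is the maximin revenue of a posted price when valuations lie in $[0,1]$ and have mean $1-\tau$. The weights in the proof of Lemma 1 are a discrete version of the log-uniform random price. The second idea is the reduction of arbitrary algorithms to order-invariant ones, usually done by Ramsey's theorem (Moran et al., 1985; Naor and Stockmeyer, 1995). We use an ultrafilter for this step.

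## 2 Preliminaries

There are $T\ge1$ stages and $K\ge2$ treatments, $\mathcal A=\{0,\dots,K-1\}$. At stage $k$ a Euclidean covariate $X_k$ is recorded and a treatment $A_k\in\mathcal A$ is given. A real outcome $Y$ follows the last stage, and larger values are better. The history at stage $k$ is $H_k=(X_1,A_1,\dots,A_{k-1},X_k)$. A *group* consists of the subjects who share a history. The setting of Leqi and Kennedy (2021) is $T=1$, $K=2$.

A *population* $\mathbb P$ consists of a law for $X_1$ and Markov kernels for $X_{k+1}$ given $(H_k,A_k)$ and for $Y$ given $(H_T,A_T)$. A *regime* $d$ specifies measurable treatment probabilities $d(a\mid h)$. It is deterministic if these are all 0 or 1. Composing the kernels with $d$ gives the law of an outcome $Y^d$. Under consistency, positivity and sequential exchangeability, this is the counterfactual outcome law (Robins, 1986).

**Additional Notation.** For $0<\theta<1$ let $Q_\theta(Z)=\inf\{z:\mathbb P(Z\le z)\ge\theta\}$, so that
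$$Q_\theta(Z)>t\iff\mathbb P(Z\le t)<\theta.\tag{1}$$
Conditioning on $h$ or $(h,a)$ means starting the kernels there. We write $\mathbb P_h$ for the family of kernels at $h$ and at all histories extending $h$. The standard normal distribution function is $\Phi$, and $u_+=\max(u,0)$.

## 3 Fair Rules & Their Guarantees

Fairness concerns how a regime responds to changes in the population. We therefore consider *rules* $\delta$, which assign a regime $\delta_{\mathbb P}$ to each population. We write $Y^\delta$ for the outcome under this regime, and call $\delta$ deterministic if every $\delta_{\mathbb P}$ is.

**Definition 1.** A rule is *fair* if $\delta_{\mathbb P}(\cdot\mid h)$ is a function of $h$ and $\mathbb P_h$ only.

When $T=1$, the decision at $x$ may use $x$ and the outcome distributions at $x$ in any way. It may not use the outcomes or sizes of other groups. We assume no continuity or invariance in the dependence on $\mathbb P_h$. The mean and median optimal regimes are fair, and so is uniform randomization.

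Fix $\tau\in(0,1)$ and let $q^*_\tau(\mathbb P)=\sup_dQ_\tau(Y^d)$, with the supremum over all regimes. It is finite, because the law of each $Y^d$ is at most $K^T$ times the outcome law under uniform randomization.

**Definition 2.** The *guarantee* of a rule is
$$G_\tau(\delta)=\inf_{\mathbb P}\ \mathbb P\{Y^\delta\ge q^*_\tau(\mathbb P)\}.$$

A regime that maximizes the marginal quantile brings at least a fraction $1-\tau$ of subjects to $q^*_\tau$. The price of fairness is the gap between $1-\tau$ and the best guarantee of a fair rule. This measure does not depend on the units of the outcome.

**Proposition 1.** *Let $T=1$, $K=2$ and $\epsilon>0$. There is a population with two groups and Gaussian outcomes in which the mean and median optimal regimes coincide, and bring at most a fraction $\epsilon$ of subjects to the median attained by treating everyone. In particular, the median optimal regime has $G_{1/2}=0$.*

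For example, let 99% of subjects have outcome $N(0,1)$ under control and $N(-1,1000^2)$ under treatment. Let the other 1% have outcome $N(20,1)$ in both arms. Treating everyone gives a median above 10. The median optimal regime treats no one, and about 1% of its outcomes exceed 10. All proofs are in Appendix A.

## 4 Proposed Rules

Each of our rules satisfies a bound of the form
$$\mathbb P(Y^\delta>t)\ge b-\beta\,\mathbb P(Y^d\le t)\qquad\text{for all }\mathbb P,\ d,\ t,\tag{2}$$
with $\beta>0$. For each $t<q^*_\tau$, (1) gives a regime $d$ with $\mathbb P(Y^d\le t)<\tau$. Letting $t\uparrow q^*_\tau$ shows that (2) implies
$$G_\tau(\delta)\ge b-\beta\tau.\tag{3}$$

### 4.1 A Deterministic Rule

Fix $\theta\in(0,1)$. Put $m(H_{T+1}):=Y$ and define, backwards in $k$,
$$m(h_k)=\max_{a\in\mathcal A}Q_\theta\big(m(H_{k+1})\mid h_k,a\big).$$
The *nested $\theta$-quantile rule* chooses the smallest maximizer. It is deterministic and fair. For $T=1$, $K=2$ and $\theta=1/2$, it is the median optimal regime.

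**Proposition 2.** *The nested $\theta$-quantile rule satisfies (2) with $b=(1-\theta)^T$ and $\beta=(1-\theta)^T/\theta^T$.*

### 4.2 A Stochastic Rule

For $r\in[0,1)$ put
$$\eta=1-r^K,\qquad\lambda=\frac1{K(1-r)},\qquad\phi=\lambda\eta.\tag{4}$$
The next lemma gives one mixture of treatments that competes with the best treatment at every outcome level.

**Lemma 1.** *Let $S_a:\mathbb R\to[0,1]$, $a\in\mathcal A$, be nonincreasing. There is a probability vector $p$ such that*
$$\sum_ap_aS_a(t)\ge\lambda\Big(\max_aS_a(t)-r^K\Big)\qquad\text{for all }t.\tag{5}$$

The *$r$-mixing rule* is also defined backwards. Consider a history $h$ with $j$ decisions remaining, including the current one, and suppose the rule $\delta$ has been defined at later stages.

- **Step 1.** For each $a$, compute $S_a(t)=\min\{1,\ \phi^{-(j-1)}\,\mathbb P(Y^\delta>t\mid h,a)\}$.
- **Step 2.** Let $\delta_{\mathbb P}(\cdot\mid h)$ be the probability vector of least Euclidean norm satisfying (5).

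This rule is fair. By right-continuity, only rational $t$ matter in (5). The solution is therefore a limit of solutions of finite quadratic programs, and is measurable in $h$.

**Proposition 3.** *The $r$-mixing rule satisfies (2) with $b=\phi^T$ and $\beta=\lambda^T$.*

**Remark 2 (Estimation).** Suppose either rule is applied to an estimate $\widehat{\mathbb P}$, and let $\varepsilon=\sup_{d,t}|\widehat{\mathbb P}(Y^d>t)-\mathbb P(Y^d>t)|$. Applying (2) in $\widehat{\mathbb P}$ shows that the estimated regime satisfies it in $\mathbb P$, with $b$ lowered by $(1+\beta)\varepsilon$. A fair rule ignores the law of $X_1$, so we may give $\widehat{\mathbb P}$ the true one. For $T=1$ this yields
$$\varepsilon\le\mathbb E\max_a\sup_y|\widehat F_a(y\mid X_1)-F_a(y\mid X_1)|,$$
where $F_a$ is the conditional distribution function in arm $a$. No margin condition or density bound is needed.

## 5 Optimality Bounds

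We now show that no fair rule improves on Section 4. A group cannot tell from its own distributions where the optimal marginal quantile lies, so one decision must serve several possible locations. Lemma 2 turns this into a recursion.

Let $\mathcal C$ be the class of convex nonincreasing functions $g$ on $[0,\infty)$ with $0\le g(u)\le(1-u)_+$. For a treatment sequence $\bar a$, let $\bar aa$ be its extension by $a$.

**Lemma 2.** *For each fair rule $\delta$ there are functions $g_{\bar a}\in\mathcal C$, indexed by treatment sequences of length at most $T$, with the following properties.*

*(i) For every $\tau\in(0,1)$, $G_\tau(\delta)\le g_\emptyset(\tau)$. This remains true if the infimum defining $G_\tau$ is restricted to populations with finitely many groups and Gaussian conditional outcomes.*

*(ii) Let $|\bar a|<T$, let $u_1,\dots,u_K\ge0$, and let $a_1,\dots,a_K$ be any ordering of $\mathcal A$. There is a probability vector $p$ such that*
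$$g_{\bar a}(u_i)\le\sum_{l=i}^Kp_l\,g_{\bar aa_l}(u_l),\qquad i=1,\dots,K.\tag{6}$$
*If $\delta$ is deterministic, $p$ can be taken to be a coordinate vector.*

Roughly, $g_{\bar a}(u)$ is the rule's worst probability of exceeding a level that some regime fails to exceed with probability at most $u$.

### 5.1 Deterministic Rules

**Theorem 1.** *For all $K\ge2$, $T\ge1$ and $\tau\in(0,1)$,*
$$\max_{\delta\text{ fair, deterministic}}G_\tau(\delta)=\big(1-\tau^{1/(T+1)}\big)^{T+1}.$$
*The nested $\theta$-quantile rule with $\theta=\tau^{1/(T+1)}$ attains the maximum.*

With one stage, the right conditional level for the marginal $\tau$-quantile is thus $\sqrt\tau$. For the median it is $0.707$. This rule keeps the within-group robustness sought by Leqi and Kennedy: contaminating less than 29% of a group cannot move that quantile arbitrarily far.

### 5.2 Stochastic Rules

For stochastic rules, the treatments in (6) can be mixed, and each may lead to a different function $g_{\bar aa}$. The next lemma compares $g_{\bar a}$ with just one of these functions. Its proof chooses the ordering in (6) by solving an assignment problem.

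**Lemma 3.** *Let $|\bar a|<T$, $0\le u_1\le\dots\le u_K$ and $v_1\ge\dots\ge v_K\ge v_{K+1}=0$. If $v_i\le g_{\bar a}(u_i)$ for all $i\le K$, then*
$$\prod_{i=1}^K(v_i-v_{i+1})\le K^{-K}\max_{a\in\mathcal A}\prod_{i=1}^Kg_{\bar aa}(u_i).$$

To iterate this inequality without loss we use a potential. Fix $r\in(0,1)$, and set
$$\kappa_i=r^{1-i}-1\quad(1\le i\le K),\qquad\alpha=\frac1K\sum_{i=1}^K\kappa_i.$$
For $g\in\mathcal C$, let $\mathcal L(g)$ be the set of pairs $(c,w)$ of positive numbers with $c(1-u/w)\le g(u)$ for all $u\ge0$. Taking $u=0$ and $u=1$ shows that such pairs have $c\le g(0)\le1$ and $w\le1$. With $\sup\emptyset=0$, define
$$N_1(g)=g(0),\qquad N_i(g)=\sup_{(c,w)\in\mathcal L(g)}cw^{\kappa_i}\quad(i\ge2),\qquad J(g)=\prod_{i=1}^KN_i(g).$$
Then $J\le1$ on $\mathcal C$.

**Lemma 4.** *If $|\bar a|<T$, then $J(g_{\bar a})\le(\phi\,\eta^\alpha)^K\max_aJ(g_{\bar aa})$.*

The factor in Lemma 4 is exactly what the linear bound of the $r$-mixing rule loses at each stage. This leads to our main result.

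**Theorem 2.** *For all $K\ge2$, $T\ge1$ and $\tau\in(0,1)$,*
$$\max_{\delta\text{ fair}}G_\tau(\delta)=\max_{0\le r<1}\frac{(1-r^K)^T-\tau}{K^T(1-r)^T}.\tag{7}$$
*The $r$-mixing rule with a maximizing $r$ attains this value.*

By Lemma 2(i), Theorems 1 and 2 are unchanged if all conditional outcome distributions are known to be Gaussian.

**Corollary 1.** *For $T=1$ and $K=2$, the value (7) is $1-\sqrt\tau$. For fixed $K$ and $\tau$, as $T\to\infty$ it is*
$$K^{-T}\exp\Big\{(1+o(1))\,\big(\log(1/\tau)\big)^{1/K}\,T^{1-1/K}\Big\}.$$

## 6 Policy Comparisons

Table 1 evaluates the theorems at the median, where the unrestricted benchmark is $0.5$. It also shows the guarantee $(1-\tau)/K^T$ of uniform randomization, whose worst case is a population with only one useful treatment sequence.

| Rule | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| Best deterministic fair rule, any $K$ | 0.086 | 0.0088 | 0.00064 |
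| Uniform randomization, $K=2$ | 0.250 | 0.125 | 0.0625 |
| Best fair rule, $K=2$ | 0.293 | 0.169 | 0.096 |
| Uniform randomization, $K=5$ | 0.100 | 0.020 | 0.004 |
| Best fair rule, $K=5$ | 0.222 | 0.092 | 0.036 |

*Table 1: Worst-case fraction of subjects who reach the optimal marginal median.*

With binary treatments, a coin flip has a better guarantee for the median than every deterministic fair rule. Over many stages the deterministic guarantee decays faster than exponentially, since it is at most $\{\log(1/\tau)/(T+1)\}^{T+1}$. By Corollary 1, the best stochastic rule improves on uniform randomization only by a subexponential factor.

A decision maker with no preferred quantile might instead use the largest shortfall at any outcome level,
$$R(\delta)=\sup_{\mathbb P,\,d,\,t}\big\{\mathbb P(Y^d>t)-\mathbb P(Y^\delta>t)\big\}.$$

**Corollary 2.** *Among deterministic fair rules, the least value of $R$ is $1-2^{-T}$, attained by the nested median rule. Among all fair rules, it is $1-\{1-(1-1/K)^K\}^T$, attained by the $r$-mixing rule with $r=1-1/K$.*

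In the setting of Leqi and Kennedy, their regime is therefore minimax among deterministic fair rules, with $R=1/2$. The mean optimal regime has $R=1$, because a rare large gain can outweigh a small loss for almost everyone. By Theorem 1, the median optimal regime is also an optimal deterministic fair rule for the marginal *lower quartile*.

## 7 Discussion

We have found the exact worst-case cost of across-group fairness for a marginal quantile objective. The cost is substantial with one stage and compounds over several. Among conditional quantile rules, the best level differs from the marginal level of interest, and using the median for both gives no guarantee.

Our least favorable populations have very unequal variances, and the proof gives no bound on how unequal they must be. We do not know the price under a fixed bound on variance ratios. Two larger classes of rules also lie outside Definition 1: rules that use group sizes, and multi-stage rules that coordinate their decisions through a random seed not recorded in the history.

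## A Proofs

### A.1 Proofs in Section 3

**Proof of Proposition 1.** Assume $\epsilon<1$ and choose $t>0$ with $\Phi(-t)\le\epsilon/2$. A group of mass $1-\epsilon/2$ has outcome $N(0,1)$ under control and $N(-1,\sigma^2)$ under treatment. The other group has outcome $N(2t,1)$ in both arms.

If everyone is treated, then as $\sigma\to\infty$ the probability of exceeding $t$ tends to
$$\tfrac12(1-\epsilon/2)+(\epsilon/2)\Phi(t)>\tfrac12.$$
So the median exceeds $t$ for large $\sigma$. The mean and median optimal regimes treat no one, and exceed $t$ with probability at most $\Phi(-t)+\epsilon/2\le\epsilon$. ∎

### A.2 Proofs in Section 4

**Proof of Proposition 2.** Fix $t$. If $m(h_k)>t$, then by (1) the chosen treatment gives $m(H_{k+1})>t$ with probability at least $1-\theta$. If $m(h_k)\le t$, every treatment gives $m(H_{k+1})\le t$ with probability at least $\theta$. Iterating these two facts, for every regime $d$,
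$$\mathbb P(Y^\delta>t)\ge(1-\theta)^T\,\mathbb P\{m(H_1)>t\},\qquad\mathbb P(Y^d\le t)\ge\theta^T\,\mathbb P\{m(H_1)\le t\}.$$
Combining the two inequalities gives (2). ∎

**Proof of Lemma 1.** For each $t$, (5) defines a compact convex subset of the $(K-1)$-dimensional simplex. By Helly's theorem (Lemma 5), it suffices to satisfy any $K$ of these constraints.

Discard those whose right side is nonpositive. If any remain, call their levels $t_1<\dots<t_n$, where $n\le K$. Let $s_i=\max_aS_a(t_i)$ and $s_{n+1}=r^K$, so that $s_1\ge\dots\ge s_n>s_{n+1}$. For each $i\le n$, add mass $\lambda(1-s_{i+1}/s_i)$ to a treatment that is best at $t_i$.

The product of the ratios $s_{i+1}/s_i$ is $r^K/s_1\ge r^K$. Append $K-n$ ratios equal to one. By the arithmetic–geometric mean (AM–GM) inequality the $K$ ratios sum to at least $Kr$, so the total mass used is at most $\lambda K(1-r)=1$. Allocate the remaining mass arbitrarily.

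For $l\ge i$, the treatment selected at $t_l$ has $S_a(t_i)\ge s_l$. Hence the left side of (5) at $t_i$ is at least
$$\lambda\sum_{l=i}^n(s_l-s_{l+1})=\lambda(s_i-r^K).\qquad∎$$

**Proof of Proposition 3.** Fix $d$ and $t$. We show by induction that, at a history $h$ with $j$ decisions remaining,
$$\mathbb P(Y^\delta>t\mid h)\ge\phi^j-\lambda^j\,\mathbb P(Y^d\le t\mid h).\tag{8}$$
Let $L_a=\mathbb P(Y^d\le t\mid h,a)$. Then
$$\mathbb P(Y^\delta>t\mid h,a)\ge\phi^{j-1}-\lambda^{j-1}L_a.$$
This is an identity for $j=1$. For $j>1$ it follows by averaging the induction hypothesis over the next covariate. Thus $1-S_a(t)\le(\lambda/\phi)^{j-1}L_a$.

The right side of (5) equals $\phi-\lambda\min_a\{1-S_a(t)\}$. Therefore
$$\mathbb P(Y^\delta>t\mid h)\ge\phi^{j-1}\sum_ap_aS_a(t)\ge\phi^j-\lambda^j\min_aL_a.$$
Since $\min_aL_a\le\mathbb P(Y^d\le t\mid h)$, this proves (8). Take $j=T$ and average over $X_1$. ∎

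### A.3 Proofs in Section 5

**Proof of Lemma 2.** We describe populations by finite patterns, pass to a limit in which the rule sees only the pattern, and then construct bad patterns.

*Patterns.* A pattern of depth $0$ is a single leaf carrying a number $s\in[0,1]$. For $j\ge1$:

- A *node* of depth $j$ consists of one pattern of depth $j-1$ for each treatment, with a total order on all their leaves that extends the order in each.
- A *pattern* of depth $j$ is a finite list of nodes of depth $j$, with positive weights summing to one, and a total order on all their leaves that extends the order in each.

A *marking* declares a final segment of the leaf order to be *high*, and the other leaves *low*. A high leaf scores $s$ and a low leaf scores $0$.

*Populations from patterns.* Take a marked pattern of depth $T$. Introduce the following variables, in this order:

1. a label for each node at each depth, in depth-first order with parents before their descendants;
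2. a scale $\sigma$ for each low leaf, in the leaf order;
3. a level $t$;
4. a scale $\sigma$ for each high leaf, in the leaf order.

Each strictly increasing assignment of positive integers to these variables defines a population. At each stage a node is drawn according to the weights, and its label is the covariate (padded with zeros if covariates are vectors). The treatment then selects the next pattern. At a leaf,
$$Y\sim N(\sigma\zeta,\sigma^2),\qquad\zeta=\Phi^{-1}(s)\text{ truncated to }[-\sigma,\sigma].$$
At histories outside the tree we use fixed default kernels.

Let $\operatorname{Lim}$ be the iterated limit of Lemma 7 over these variables, so that later variables tend to infinity first. At a leaf, $\mathbb P(Y>t)=\Phi(\zeta-t/\sigma)$. For a low leaf, $t$ tends to infinity before $\sigma$, and the limit is $0$. For a high leaf, $\sigma$ does so first, and the limit is $s$. In both cases the limit is the score.

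*The limiting rule.* Consider a node $\Gamma$ reached after treatments $\bar a$. By fairness, the rule's treatment probabilities there depend only on the labels of $\Gamma$, its ancestors and its descendants, and on the scales of its leaves. Both the function giving this dependence and the relative order of its variables are determined by $\bar a$ and $\Gamma$.

By Lemma 7, the limit of the treatment probabilities is therefore a probability vector $\rho(\bar a,\Gamma)$ that depends neither on the surrounding pattern nor on the marking. It is a coordinate vector if $\delta$ is deterministic. Every node of depth $T-|\bar a|$ can be placed after $\bar a$ in some pattern of depth $T$, so $\rho$ is defined on all such pairs.

For a marked pattern $M$ of depth $T-|\bar a|$, let $W_{\bar a}(M)$ be the expected score when treatments follow $\rho$, starting from past treatments $\bar a$. Let $V(M)$ be the largest expected score over all choices of one treatment per node. Define
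$$g_{\bar a}(u)=\inf\{W_{\bar a}(M):V(M)\ge1-u\},\qquad u\ge0.$$

*Membership in $\mathcal C$.* The function $g_{\bar a}$ is nonnegative and nonincreasing. Making every leaf high, with $s=(1-u)_+$, gives $g_{\bar a}(u)\le(1-u)_+$. At depth $0$ equality holds, so $g_{\bar a}$ is convex there.

At positive depth, take marked patterns $M,M'$ and $\gamma\in(0,1)$. Concatenate their lists, multiplying the weights by $\gamma$ and $1-\gamma$. Order the leaves in four blocks: low leaves of $M$, low leaves of $M'$, high leaves of $M$, high leaves of $M'$. This preserves every node and every score. Both $V$ and $W_{\bar a}$ are thus averaged with weights $\gamma$ and $1-\gamma$, which proves convexity.

*Part (i).* Let $0<u<\tau$ and let $M$ have depth $T$ and $V(M)\ge1-u$. Let $d$ make the choices that attain $V(M)$. The probabilities $\mathbb P(Y^d>t)$ and $\mathbb P(Y^\delta>t)$ are polynomials in the treatment probabilities and the leaf probabilities. Their limits are therefore $V(M)$ and $W_\emptyset(M)$.

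By Lemma 7, for each $\epsilon>0$ some assignment of the variables has
$$\mathbb P(Y^d>t)>1-\tau,\qquad\mathbb P(Y^\delta>t)\le W_\emptyset(M)+\epsilon.$$
By (1), the first inequality gives $q^*_\tau>t$. Hence $\mathbb P(Y^\delta\ge q^*_\tau)\le W_\emptyset(M)+\epsilon$ in a Gaussian population with finitely many groups. It follows that $G_\tau(\delta)\le g_\emptyset(u)$. Now let $u\uparrow\tau$, using that the convex function $g_\emptyset$ is continuous on $(0,\infty)$.

*Part (ii).* Choose marked patterns $M_i$ with
$$V(M_i)\ge1-u_i,\qquad W_{\bar aa_i}(M_i)\le g_{\bar aa_i}(u_i)+\epsilon.$$
Form a node $\Gamma$ in which treatment $a_i$ leads to $M_i$. List first the low leaves of $M_1,\dots,M_K$, and then the high leaves of $M_1,\dots,M_K$, keeping the order inside each block. Let $p_i$ be the probability that $\rho(\bar a,\Gamma)$ gives to $a_i$.

Regard $\Gamma$ as a one-node pattern. For a given $i$, mark as high exactly the original high leaves of $M_i,\dots,M_K$, which form a final segment. Choosing $a_i$ shows that $V\ge1-u_i$. The patterns $M_l$ with $l<i$ now score zero, and the others keep their scores. Since $p$ does not depend on the marking,
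$$g_{\bar a}(u_i)\le\sum_{l\ge i}p_lW_{\bar aa_l}(M_l)\le\sum_{l\ge i}p_l\,g_{\bar aa_l}(u_l)+\epsilon$$
for every $i$. Let $\epsilon\to0$ along a sequence on which $p$ converges. ∎

**Proof of Theorem 1.** Proposition 2 and (3), with $\theta=\tau^{1/(T+1)}$, give a guarantee of at least $(1-\theta)^T(1-\tau/\theta^T)=(1-\theta)^{T+1}$.

For the converse, let $\delta$ be deterministic and fair, and put $D_j(u)=(1-u^{1/(j+1)})^{j+1}$. By Lemma 2(i), it suffices to show that $g_{\bar a}\le D_j$ on $[0,1]$ whenever $|\bar a|=T-j$. This holds for $j=0$.

Assume it for $j-1$, and write $g=g_{\bar a}$. For $u\in[0,1]$, apply (6) with $u_1=0$ and $u_2=\dots=u_K=u$. If $p_1=1$, the case $i=2$ gives $g(u)=0$. Otherwise $p_l=1$ for some $l\ge2$, and the case $i=1$ gives $g(0)\le D_{j-1}(u)$.

Let $z=\inf\{u:g(u)=0\}\le1$. If $z=0$, the claim is immediate. If $z>0$, the second alternative holds for all $u<z$, so $g(0)\le D_{j-1}(z)$. Also $g$ vanishes on $[z,\infty)$, by continuity.

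For $u\le z$, write $z=x^j$ and $u=x^jy$ with $x,y\in[0,1]$. Convexity gives
$$g(u)\le D_{j-1}(z)(1-u/z)=(1-x)^j(1-y).$$
By AM–GM,
$$\{(1-x)^j(1-y)\}^{1/(j+1)}+(x^jy)^{1/(j+1)}\le1.$$
Hence $g(u)\le D_j(u)$. ∎

**Proof of Lemma 3.** Fix $\epsilon>0$ and let $C_{ai}=\log\{g_{\bar aa}(u_i)+\epsilon\}$, which is nonincreasing in $i$. Take the ordering $a_1,\dots,a_K$ and the numbers $y_a,z_i$ given by Lemma 6. Adding a constant to every $z_i$ and subtracting it from every $y_a$, we may assume
$$\sum_iz_i=\max_a\sum_iC_{ai}.$$
Then $Ky_a\le\sum_i(C_{ai}-z_i)\le0$ for each $a$, so $C_{a_ii}=y_{a_i}+z_i\le z_i$. Moreover, for $i<l$,
$$z_i=C_{a_ii}-y_{a_i}\ge C_{a_il}-y_{a_i}\ge z_l.$$
Thus $Z_i=e^{z_i}$ is nonincreasing in $i$, and $g_{\bar aa_i}(u_i)\le Z_i$.

Apply (6) with this ordering to get $v_i\le\sum_{l\ge i}p_lZ_l$. With $1/Z_0:=0$, summation by parts gives
$$\sum_{i=1}^K\frac{v_i-v_{i+1}}{Z_i}=\sum_{i=1}^Kv_i\Big(\frac1{Z_i}-\frac1{Z_{i-1}}\Big)\le\sum_{l=1}^Kp_lZ_l\sum_{i\le l}\Big(\frac1{Z_i}-\frac1{Z_{i-1}}\Big)=1.$$
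By AM–GM,
$$\prod_i(v_i-v_{i+1})\le K^{-K}\prod_iZ_i=K^{-K}\max_a\prod_i\{g_{\bar aa}(u_i)+\epsilon\}.$$
Let $\epsilon\to0$. ∎

**Proof of Lemma 4.** Put $e_i=1-r^{i-1}$ for $1\le i\le K+1$, so that $e_1=0$ and $e_{K+1}=\eta$.

We first bound an arbitrary $g\in\mathcal C$. If $u>0$ and $g(u)>0$, a supporting line at $u$ has negative slope, because $g(1)=0$. Hence
$$g(u)=c(1-u/w)\quad\text{for some }(c,w)\in\mathcal L(g).\tag{9}$$
For $2\le i\le K$, the function $x^{\kappa_i}(1-x)$ on $[0,\infty)$ is largest at $x=\kappa_i/(1+\kappa_i)=e_i$. Taking $x=u/w$ in (9) gives
$$g(u)\le N_i(g)\,r^{i-1}(e_i/u)^{\kappa_i},\qquad u>0.\tag{10}$$
This also holds trivially when $g(u)=0$.

Now let $g=g_{\bar a}$, and assume $J(g)>0$, since otherwise there is nothing to prove. For $i\ge2$, a maximizing sequence for $N_i(g)$ lies in $(0,1]^2$ and stays away from the axes. The supremum is therefore attained at some $(c_i,w_i)\in\mathcal L(g)$. For $2\le i<K$, optimality gives
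$$c_iw_i^{\kappa_i}\ge c_{i+1}w_{i+1}^{\kappa_i},\qquad c_{i+1}w_{i+1}^{\kappa_{i+1}}\ge c_iw_i^{\kappa_{i+1}}.$$
Multiplying these and using $\kappa_{i+1}>\kappa_i$ gives $w_i\le w_{i+1}$. The first inequality then gives $c_i\ge c_{i+1}$.

Set $c_1=g(0)\ge c_2$ and $w_1=w_2$. Since $\kappa_1=0$, we have $J(g)=\prod_ic_iw_i^{\kappa_i}$. Define
$$u_i=w_ie_i/\eta,\qquad v_i=c_i(1-e_i/\eta)\quad(i\le K),\qquad v_{K+1}=0.$$
The $u_i$ are nondecreasing, and $v_i=c_i(1-u_i/w_i)\le g(u_i)$. Because the $c_i$ are nonincreasing,
$$v_i-v_{i+1}\ge c_i\,\frac{e_{i+1}-e_i}{\eta}=\frac{c_ir^{i-1}}{K\phi}.$$
For every $a$ and $i$ we also have
$$g_{\bar aa}(u_i)\le N_i(g_{\bar aa})\,r^{i-1}(\eta/w_i)^{\kappa_i}.$$
This is (10) for $i\ge2$, and the definition of $N_1$ for $i=1$.

Insert the last two displays in Lemma 3 and cancel $K^{-K}\prod_ir^{i-1}$. We obtain
$$\phi^{-K}\prod_ic_i\le\eta^{K\alpha}\Big(\prod_iw_i^{-\kappa_i}\Big)\max_aJ(g_{\bar aa}),$$
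which is the claim. ∎

**Proof of Theorem 2.** By Proposition 3 and (3), the $r$-mixing rule guarantees at least $\phi^T-\lambda^T\tau$, which is the ratio in (7). It remains to find one $r$ for which no fair rule exceeds this ratio.

The quantity $\eta^T\alpha/(1+\alpha)$ is continuous in $r\in(0,1)$. It tends to $1$ as $r\to0$ and to $0$ as $r\to1$. Choose $r$ with
$$\eta^T\frac{\alpha}{1+\alpha}=\tau.\tag{11}$$
For any fair rule, $T$ applications of Lemma 4 and the bound $J\le1$ give
$$J(g_\emptyset)\le(\phi\,\eta^\alpha)^{KT}.$$
Suppose $g_\emptyset(\tau)>0$, and write $g_\emptyset(\tau)=c(1-\tau/w)$ as in (9). Then $cw^{\kappa_i}\le N_i(g_\emptyset)$ for every $i$. Multiplying over $i$ and taking $K$-th roots gives $cw^\alpha\le\phi^T\eta^{\alpha T}$. Hence
$$g_\emptyset(\tau)\le\phi^T(\eta^T/w)^\alpha(1-\tau/w).$$
The right side is largest when $\tau/w=\alpha/(1+\alpha)$, which by (11) means $w=\eta^T$. With Lemma 2(i), this gives
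$$G_\tau(\delta)\le g_\emptyset(\tau)\le\phi^T(1-\tau/\eta^T)=\phi^T-\lambda^T\tau.\tag{12}$$
The last expression is positive by (11), so (12) also holds when $g_\emptyset(\tau)=0$. ∎

**Proof of Corollary 1.** For $T=1$ and $K=2$, put $y=1-r$. The ratio in (7) is $1-(y+\tau/y)/2$, whose maximum is $1-\sqrt\tau$.

For the second claim, let $\ell=\log(1/\tau)$. The numerator in (7) is at most one, and is positive only if $r<(\ell/T)^{1/K}$. This gives the upper estimate. For the lower estimate, fix $\epsilon\in(0,1)$ and take $r=\{(1-\epsilon)\ell/T\}^{1/K}$. The numerator then tends to $\tau^{1-\epsilon}-\tau>0$, and $(1-r)^{-T}\ge e^{rT}$. Let $\epsilon\to0$. ∎

### A.4 Proofs in Section 6

**Proof of Corollary 2.** Take $\theta=1/2$ in Proposition 2 and $r=1-1/K$ in Proposition 3. Both give (2) with $\beta=1$, and hence $R\le1-b$. These are the stated values.

Conversely, every rule satisfies (2) with $b=1-R(\delta)$ and $\beta=1$. By (3),
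$$R(\delta)\ge1-\tau-G_\tau(\delta)\qquad\text{for all }\tau\in(0,1).$$
For deterministic fair rules, take $\tau=2^{-(T+1)}$. Theorem 1 then gives $R\ge1-2^{-T}$. For general fair rules, take $r=1-1/K$ and define $\tau$ by (11). Here $\lambda=1$ and $\phi=\eta$, so (12) gives $R\ge1-\eta^T$. ∎

## B Auxiliary Lemmas

The following three facts are standard.

**Lemma 5 (Helly's theorem).** *A family of compact convex subsets of $\mathbb R^{K-1}$ has a common point if every subfamily of at most $K$ members does.*

**Lemma 6 (Assignment duality; see Kuhn, 1955).** *For every real $K\times K$ matrix $(C_{ai})$, there are an ordering $a_1,\dots,a_K$ of its rows and real numbers $y_a,z_i$ such that $C_{ai}\ge y_a+z_i$ for all $a$ and $i$, with equality when $a=a_i$.*

**Lemma 7 (Iterated ultralimits).** *Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded scalar or vector function $F$ of integers $n_1<\dots<n_k$, let*
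$$\operatorname{Lim}F=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U}F(n_1,\dots,n_k).$$
*This limit exists and lies in the closure of the range of $F$. It preserves sums and products, and is unchanged if a variable on which $F$ does not depend is deleted. Each one-variable limit agrees with the ordinary limit whenever the latter exists.*

*Proof.* For $k=1$ these are the basic properties of the limit of a bounded sequence along a nonprincipal ultrafilter. Such a limit ignores finitely many terms, so the restriction to increasing tuples is harmless. The general case follows by induction on $k$. ∎
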